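# Exact Clustering of Correlated Covariates in Sparse Multitask Regression via a Matching Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Group Ordered Weighted ℓ₁ (GrOWL) penalty assigns similar coefficient rows to strongly correlated covariates. With $p$ covariates, the known guarantee gives only approximate equality, and only within a radius of order $1/p$. We find the sharp form of this guarantee and show that, under squared loss, GrOWL generically makes no two nonzero rows equal. We then construct a norm, within a factor 2.5 of GrOWL, that makes the rows exactly equal within the same radius. For groups whose rows are at relative distance $\tau$ from the remaining rows, the radius grows to order $\tau/\log p$. Both radii are optimal up to constants among norms with the symmetries of GrOWL. For a Gaussian design with $s$ active clusters of size $m$ and $r\ge2$ tasks, we give signals that the new norm recovers from $O(s^{1+2/r}\log m)$ samples, while GrOWL needs $sm/2$. No permutation-invariant convex penalty attains a smaller order.**

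## I. Introduction

Representational similarity analysis asks which parts of the brain encode known similarities among stimuli [2]. Oswal, Cox, Lambon Ralph, Rogers and Nowak [1] turned the whole-brain version of this question into a multitask regression $Y\approx XB$. The $p$ columns of $X$ are voxels, and $Y$ is an $n\times r$ square root of the similarity matrix. Many voxels are nearly collinear, and one would like them to be selected together and to share one row of coefficients. For this purpose [1] introduced GrOWL, which extends OSCAR [3] and OWL [4] and is closely related to group SLOPE [5].

To our knowledge, the clustering theorem of [1] is still the strongest one for this problem. It has two limitations. It gives rows that are close rather than equal, and its radius is at most $2/(p-1)$ times the average penalty weight. We address both.

1. For GrOWL itself, we prove a sharp bound that is smaller by a factor of order $p$ for sparse solutions. We also show that exact equality generically fails.
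2. We introduce *matched GrOWL*, which gives exact equality. For isolated groups its radius decays like $1/\log p$ instead of $1/p$, and we prove matching impossibility results.
3. We show that exact clustering reduces the dependence of the sample size on the cluster size from linear to logarithmic. For grid signals we determine the optimal order.

For one task, grouping conditions based on individual weight gaps and on subdifferentials are known [6], [7]. Exact ties also arise from penalizing all pairwise differences, as in the clustered lasso [8] and convex clustering [9]. Andrade et al. [10] fuse coefficient rows in this way along a supplied similarity graph, and Li and Li [11] fuse coefficients across tasks. We use pairwise fusion for the radius of order $1/p$ and claim no novelty for that mechanism. Concave fusion [12] and constraints on the number of distinct rows [13] avoid pulling distant rows together, but give up convexity. A benefit from having many tasks appears in the minimax bounds of [13].

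The new ingredient here is a maximum over matchings of the rows, which is convex and yet fuses only nearby rows. We combine it with two standard ideas: strict convexity gives approximate grouping [14], and the exponent $1+1/\ln p$ gives a uniformly convex substitute for ℓ₁ [15].

## II. Learning Similarity Encodings via GrOWL

Let $x_j\in\mathbb R^n$ be the columns of $X$ and $\beta_j\in\mathbb R^r$ the rows of $B$. Write $\|\cdot\|$ for the Euclidean norm and $\|B\|_{q,2}=(\sum_j\|\beta_j\|^q)^{1/q}$. We study
$$\min_B\ L(Y-XB)+R(B),\tag{1}$$
where $L$ is finite and convex and $R$ is a norm. GrOWL is the choice
$$G(B)=\sum_{i=1}^p w_i\|\beta_{[i]}\|,\qquad w_1\ge\dots\ge w_p\ge0,\quad w_1>0,$$
with rows sorted by decreasing length. Put $\Delta=\min_i(w_i-w_{i+1})$ and $\bar w=p^{-1}\sum_iw_i$. Note that $\Delta\le2\bar w/(p-1)$.

A matrix $\widehat B$ solves (1) exactly when some $\Theta\in\partial L(Y-X\widehat B)$ satisfies $Z:=X^T\Theta\in\partial R(\widehat B)$. Fix such a $\Theta$. The rows of $Z$ are $z_j=\Theta^Tx_j$. Define
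$$d_{jk}=\|z_j-z_k\|,\qquad d(C)=\max_{j,k\in C}d_{jk}.$$
These quantities are controlled by distances between columns:
$$d_{jk}\le\begin{cases}\sqrt r\,\|x_j-x_k\|_1,&L=\|\cdot\|_1,\\ 2\|Y\|_F\|x_j-x_k\|,&L=\|\cdot\|_F^2.\end{cases}\tag{2}$$
In the first case the entries of $\Theta$ lie in $[-1,1]$. In the second, $\Theta=2(Y-X\widehat B)$, and comparison with $B=0$ gives $\|\Theta\|_F\le2\|Y\|_F$.

For absolute loss and $\phi\ge1$, the statement in [1, Thm. III.3] is
$$\sqrt r\,\|x_j-x_k\|_1\le\frac\Delta\phi\quad\Longrightarrow\quad\|\widehat\beta_j-\widehat\beta_k\|\le\frac{8\phi}{4\phi^2+1}\|\widehat\beta_k\|.\tag{3}$$

## III. Matched GrOWL

We first determine what GrOWL can guarantee and then modify it. Complete proofs are in the appendices.

### A. GrOWL penalty

Let $h_j$ be the number of rows of $\widehat B$ that are at least as long as $\widehat\beta_j$. For nonzero rows, let $u_j=\widehat\beta_j/\|\widehat\beta_j\|$.

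**Theorem III.1** (Correlated columns, sharp form)**.** *Let $\widehat B$ solve (1) with $R=G$, and let $j\ne k$.*

*(a) If $\|\widehat\beta_j\|>\|\widehat\beta_k\|$, then $d_{jk}\ge w_{h_j}-w_{h_j+1}$.*

*(b) If $\|\widehat\beta_j\|\ge\|\widehat\beta_k\|>0$, then $(w_{h_k-1}+w_{h_k})\|u_j-u_k\|\le2d_{jk}$.*

*For $r\ge2$, all weights and all ranks, both bounds are attained under absolute loss with $d_{jk}=\sqrt r\|x_j-x_k\|_1$.*

*Proof sketch.* Each $z_j$ points along $\widehat\beta_j$, and the lengths of the $z_j$ satisfy partial-sum constraints that are tight on level sets.

Suppose that $\Delta>0$ and the hypothesis of (3) holds with $\phi>1$. The theorem gives equal lengths and
$$\|\widehat\beta_j-\widehat\beta_k\|\le\frac{2\|\widehat\beta_k\|}{\phi\,(2(p-h_k)+1)}.$$
This improves (3) by a factor of order $p$ when at most half the rows are nonzero. When $h_k=p$ and $w_p=0$, the value $2/\phi$ is attained. The constant in (3) must therefore be raised slightly in that extreme case (see Appendix A).

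**Theorem III.2** (No exact ties)**.** *Let $n>r\ge2$, $w_{p-1}>0$, $L=\|\cdot\|_F^2$ and $R=G$. For Lebesgue almost every $(X,Y)$, no solution of (1) has two equal nonzero rows.*

*Proof sketch.* Data producing a tie lie in a locally Lipschitz image of a null set.

### B. Matched GrOWL penalty

From now on $p\ge3$. Choose $0<\tau\le1/2$, $1<q\le2$ and $\mu>0$, and put $\gamma=(q-1)\tau/3$. The *matching norm* is
$$M(B)=\max_{\pi}\Big(\sum_{j=1}^p g(\beta_j,\beta_{\pi(j)})^q\Big)^{1/q},\qquad g(a,b)=\frac{\|a+b\|+\gamma\|a-b\|}2,$$
where $\pi$ ranges over permutations. We also rewrite the linear part of the weights as a pairwise penalty:
$$G^\sharp(B)=\sum_i\big(w_i-\Delta(p-i)\big)\|\beta_{[i]}\|+\frac\Delta2\sum_{j<k}\big(\|\beta_j+\beta_k\|+\|\beta_j-\beta_k\|\big).$$
*Matched GrOWL* is
$$H=G^\sharp+\mu M.$$
Its *default parameters* are $q=1+1/\ln p$ and $\mu=\bar w$. Like $G$, it does not depend on the data, and it is invariant under row permutations and under $B\mapsto BQ$ for orthogonal $Q$. The latter invariance matters because a similarity matrix determines $Y$ only up to rotation.

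**Lemma III.1.** *The functions $M$, $G^\sharp$ and $H$ are norms, and*
$$\|B\|_{q,2}\le M(B)\le1.02\|B\|_{q,2},\qquad G(B)\le G^\sharp(B)\le\min\{\sqrt2\,G(B),\,w_1\|B\|_{1,2}\}.$$
*With default parameters, $G\le H\le2.5\,G$.*

Call two vectors *separated* if $\|a-b\|>\tau\|a+b\|$. A set $C$ is *isolated* in $B$ if every row in $C$ is separated from every row outside $C$. Let $\nu_C$ be the average length of the rows in $C$, and call $C$ *significant* if $\nu_C\ge p^{-1}\max_i\|\beta_i\|$. The following is our main result.

**Theorem III.3** (Exact clustering)**.** *Let $\widehat B\ne0$ solve (1) with $R=H$, and put*
$$\delta(C)=\mu\gamma\Big(\frac{\nu_C}{2M(\widehat B)}\Big)^{q-1}.$$

*(a) If $d(C)<|C|\Delta/2$, then the rows of $\widehat B$ in $C$ are equal.*

*(b) If $C$ is isolated in $\widehat B$ and $d(C)<|C|\Delta/2+\delta(C)$, then the rows in $C$ are equal.*

*(c) If $d_{jk}<\delta(\{j,k\})$, then $\|\widehat\beta_j-\widehat\beta_k\|\le4\tau\max\{\|\widehat\beta_j\|,\|\widehat\beta_k\|\}$, whether or not $\{j,k\}$ is isolated.*

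*With default parameters, every significant set satisfies*
$$\delta(C)\ge\frac{\tau\bar w}{61\ln p}.\tag{4}$$

*Proof sketch.* By uniform convexity, matching two separated rows is no better than matching each to itself. An isolated set is therefore matched internally. Averaging its rows then lowers $M$ in proportion to their mean distance, and this outweighs the change in the loss.

By (2), part (a) replaces the right side of (3) by zero for every $\phi>1$ when $\Delta>0$. Parts (b) and (c) enlarge the radius by a factor of order at least $\tau p/\ln p$. Isolation is a property of the solution. The next theorem shows that it cannot be dropped from (b), and Section IV establishes it for a random design.

**Theorem III.4** (Optimal radii)**.** *Let $R\le\Lambda\|\cdot\|_{1,2}$ be a norm invariant under row permutations and right multiplication by orthogonal matrices. Under absolute loss, each of the following occurs for some data, some solution, and some pair with $\widehat\beta_j\ne\widehat\beta_k$.*

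*(a) $\sqrt r\|x_j-x_k\|_1\le2\Lambda/(p-1)$.*

*(b) $\{j,k\}$ is isolated and significant, and $\sqrt r\|x_j-x_k\|_1\le6\Lambda\max\{1/p,\ \tau/\ln p\}$.*

*Proof sketch.* At a rank-one matrix, some subgradient is a monotone sequence in $[-\Lambda,\Lambda]$, so one of its gaps is small.

For $w_i=\Delta(p-i)$ and default parameters, $H$ satisfies the hypothesis with $\Lambda=1.51w_1$. Its two radii for pairs are thus optimal up to absolute constants.

### C. Computation

One assignment problem gives $M(B)$ and a subgradient in $O(p^3+p^2r)$ operations. By assignment duality, $M(B)\le t$ exactly when some $y\in\mathbb R_+^p$ satisfies
$$\sum_jy_j\le t,\qquad g(\beta_j,\beta_k)\le\Big(\frac{y_j+y_k}2\Big)^{1/q}t^{1-1/q}\quad\text{for all }j,k.$$
The matching norm therefore adds $O(p^2)$ conic constraints to the optimization.

## IV. Network Recovery: Correlated Gaussian Data

Let the active set $S$ consist of disjoint clusters $C_1,\dots,C_s$ of size $m$, and put $N=sm$. For $0<\rho<1$, let
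$$x_j=\sqrt\rho\,f_\alpha+\sqrt{1-\rho}\,\xi_j\qquad(j\in C_\alpha),$$
where all $f_\alpha$ and $\xi_j$ are independent $\mathcal N(0,I_n)$. The other columns are $\mathcal N(0,I_n)$ and jointly independent of the active ones. They may depend on one another.

The matrix $B^*$ has row $b_\alpha\ne0$ on $C_\alpha$ and vanishes off $S$. We observe $Y=XB^*+E$ for a fixed matrix $E$ and solve
$$\min_B\|Y-XB\|_F^2+\lambda R(B),\qquad\text{or, if }E=0,\qquad\min\{R(B):XB=Y\}.\tag{5}$$
The clusters are not given to the estimator. Let $\kappa=\max_\alpha\|b_\alpha\|/\min_\alpha\|b_\alpha\|$, $\mu_0=\mu N^{1/q-1}$ and $\Lambda_0=w_1+2\mu_0$. For $w_p>0$, define
$$K=\Lambda_0\max\Big\{\frac1{w_p},\frac{\kappa^{q-1}\sqrt{1-\rho}}{\gamma\mu_0}\Big\},\qquad\eta=\|E\|_F+\sqrt{\ln p}\,\|E\|_{\rm op}.$$

**Theorem IV.1** (Cluster recovery)**.** *There are absolute constants $c_0,c_1$ with the following property. Suppose that $\|b_\alpha-b_{\alpha'}\|\ge2\tau(\|b_\alpha\|+\|b_{\alpha'}\|)$ for $\alpha\ne\alpha'$, and that*
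$$n\ge\frac{c_1K^2s\ln p}\rho,\qquad m\min_\alpha\|b_\alpha\|\ge\frac{c_1K\eta\sqrt s}{\tau\rho n}.$$
*Take $R=H$ and $\lambda=c_0K\eta/\Lambda_0$. With probability at least $1-1/p$, problem (5) has a unique solution. Its support is $S$, its classes of equal nonzero rows are exactly $C_1,\dots,C_s$, each class is isolated, and*
$$\|X(\widehat B-B^*)\|_F^2\le\frac{c_1K^2\eta^2s}{\rho n}.$$
*If $E=0$, then $\widehat B=B^*$.*

*Proof sketch.* The solution restricted to the true clusters depends on $X$ only through the cluster means. Its dual variable is therefore independent of the differences within clusters.

Suppose $w_1\le2w_p$ and $\kappa\le2$. With $q=2$ and $\mu=w_1\sqrt N$, it suffices that
$$n\gtrsim\frac{s\ln p}\rho\Big(1+\frac{1-\rho}{\tau^2}\Big).\tag{6}$$
The default parameters do not require $N$, and multiply the second term by $\ln^2p$. Letting $\rho\to1$ gives the order $s\ln p$ found in [4] for one task and identical columns. Here $\rho$ may be any fixed positive correlation.

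**Theorem IV.2** (Necessary sample sizes)**.** *Let $E=0$. The penalties below may depend on $X$ and $B^*$.*

*(a) Suppose that no line through the origin contains more than half of the $b_\alpha$, and that $n<sm/2$. Almost surely, $B^*$ solves (5) for no norm that depends only on the row lengths.*

*(b) Let the $b_\alpha$ be the $s=J^r$ points of $\{J+1,\dots,2J\}^r$, with $J\ge2$. Fix $r$ and $\rho$, and let $m\to\infty$ with $s\le m^{1/7}$. If*
$$n\le\frac{1-\rho}{100\rho}\,s^{1+2/r}\ln m,$$
*then, with probability tending to one, $B^*$ is the unique solution of (5) for no convex penalty invariant under row permutations.*

*Proof sketch.* In (a), the directions of the rows impose too many equations on the dual variable. In (b), one projection must separate the columns of consecutive clusters along every grid line.

The grid satisfies the separation hypothesis of Theorem IV.1 with $\tau=1/(8J\sqrt r)$, and it has $\kappa\le2$. In the regime of (b), with $p\le m^{O(1)}$, the optimal sample size among permutation-invariant convex penalties is therefore
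$$\Theta\big(s^{1+2/r}\log m\big),$$
and matched GrOWL attains it by (6). For $r\ge2$, a line through the origin contains at most $J\le s/2$ grid points. By (a), the group lasso and GrOWL with any weights need at least $sm/2$ samples for these signals.

## V. Conclusion

GrOWL ties the lengths of coefficient rows but generically does not tie the rows. Matched GrOWL ties them at radii of optimal order while staying within a constant factor of GrOWL. On grid signals it also attains the optimal order of sample size, which decreases with the number of tasks. We have not evaluated it on fMRI data, where the cost of the assignment step would need attention.

## Appendix A: Clustering Properties of GrOWL

We drop hats in the proofs. The following construction turns a subgradient into a regression problem.

**Lemma A.1.** *Let $Z\in\partial R(B)$ with $z_j-z_k$ parallel to $\mathbf 1\in\mathbb R^r$. Then $B$ solves an absolute-loss problem (1) with $d_{jk}=\sqrt r\|x_j-x_k\|_1=\|z_j-z_k\|$.*

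*Proof.* Let $\Theta$ be the invertible matrix with rows $\mathbf 1,e_2/2,\dots,e_r/2$. Set $X^T=Z\Theta^{-1}$ and $Y=XB$. Then $\Theta\in\partial\|\cdot\|_1(0)$ and $X^T\Theta=Z$, so $B$ is optimal. If $z_j-z_k=t\mathbf 1$, then $x_j-x_k=te_1$. ∎

### Proof of Theorem III.1

Put $W(h)=w_1+\dots+w_h$. Since $G$ is a norm, $\langle Z,B\rangle=G(B)$ and $\langle Z,B'\rangle\le G(B')$ for all $B'$. The latter gives $\sum_{i\in T}\|z_i\|\le W(|T|)$ for every $T$. With $T_t=\{i:\|\beta_i\|\ge t\}$,
$$G(B)=\int_0^\infty W(|T_t|)\,dt\ge\int_0^\infty\sum_{i\in T_t}\|z_i\|\,dt=\sum_i\|z_i\|\|\beta_i\|\ge\langle Z,B\rangle.$$
Equality holds throughout. Thus the constraint for every $T_t$ with $t>0$ is tight, and $z_i=\|z_i\|u_i$ for nonzero rows.

For (a), take $t=\|\beta_j\|$. Removing $j$ from $T_t$ gives $\|z_j\|\ge w_{h_j}$, and adding $k$ gives $\|z_k\|\le w_{h_j+1}$.

For (b), take $t=\|\beta_k\|$ and remove both indices, which gives $\|z_j\|+\|z_k\|\ge w_{h_k-1}+w_{h_k}$. Now apply Cauchy–Schwarz to
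$$\langle z_j-z_k,u_j-u_k\rangle=\tfrac12(\|z_j\|+\|z_k\|)\|u_j-u_k\|^2.$$

For equality in (a), take rows of strictly decreasing positive lengths along $\mathbf 1$, with $z_i=w_i\mathbf 1/\sqrt r$, and use adjacent rows. For equality in (b), let only rows $h-1$ and $h$ have equal lengths, with $u_{h-1}-u_h$ parallel to $\mathbf 1$. Put $z_i=\frac12(w_{h-1}+w_h)u_i$ for these two rows and $z_i=w_iu_i$ otherwise. Lemma A.1 applies in both cases. ∎

To check the remark about (3), take $p=r=2$, $w=(\Delta,0)$, and unit rows with $\|u_1-u_2\|=2/\phi$, where $\phi>1$. The constructed design satisfies the hypothesis of (3), while $2/\phi>8\phi/(4\phi^2+1)$. The solution is also unique. Any solution $B'$ has $Z\in\partial G(B')$, which forces $B'=tB$. The second row of its residual must vanish, and $XB$ is invertible, so $t=1$.

### Proof of Theorem III.2

Let $B$ be a solution and $\Theta=2(Y-XB)$. By the preceding proof, a nonzero row with $z_i=0$ has $h_i=p$. There is at most one such row, since $w_{p-1}+w_p>0$.

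If $\Theta v=0$, then $Zv=0$, so $Bv$ has at most one nonzero entry. Hence $Yv=XBv$ is a multiple of some $x_i$. For almost all data, every matrix $[Y,x_i]$ has full column rank, so $v=0$. We may therefore assume that some $r$ rows of $\Theta$, indexed by $I$, form an invertible matrix $\Theta_I$.

Put $V=B+Z$. The data are recovered from $(V,\Theta,X_{I^c})$ by
$$B=\operatorname{prox}_G(V),\qquad X_I=\Theta_I^{-T}\big((V-B)^T-\Theta_{I^c}^TX_{I^c}\big),\qquad Y=XB+\Theta/2,$$
where subscripts select rows. This map is locally Lipschitz from an open subset of $\mathbb R^{np+nr}$ to $\mathbb R^{np+nr}$, so it sends null sets to null sets. If $\beta_j=\beta_k\ne0$, then rows $j$ and $k$ of $V$ are parallel, which is a null condition for $r\ge2$. A finite union over $I,j,k$ completes the proof. ∎

## Appendix B: Clustering Properties of Matched GrOWL

We use the two-point inequality [15]: for real $x,y$ and $1\le q\le2$,
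$$\tfrac12(|x+y|^q+|x-y|^q)\ge(x^2+(q-1)y^2)^{q/2}.$$
For vectors $a,b$, put $x=\|a+b\|/2$ and $y=\|a-b\|/2$. Their squared lengths are $x^2+y^2\pm2t$ for some $|t|\le xy$. The quantity $\|a\|^q+\|b\|^q$ is even and concave in $t$, so it is smallest at $t=xy$. Therefore
$$\tfrac12(\|a\|^q+\|b\|^q)\ge(x^2+(q-1)y^2)^{q/2}.\tag{7}$$
Define $\psi(a,b)=g(a,b)^q-\frac12(\|a\|^q+\|b\|^q)$, so that $\psi(a,a)=0$. Put $\varepsilon=\gamma^2/(q-1)\le1/36$.

**Lemma B.1.** *For all $a,b$:*

*(i) $g(a,b)^q\le(1+\varepsilon)^{q/2}(\|a\|^q+\|b\|^q)/2$.*

*(ii) If $a$ and $b$ are separated, then $\psi(a,b)\le0$.*

*(iii) $\psi(a,b)\le\frac23(q-1)\tau^2\|a\|^q$.*

*Proof.* We have $g=x+\gamma y$. Cauchy–Schwarz gives $g^2\le(1+\varepsilon)(x^2+(q-1)y^2)$. If $y>\tau x$, then $g^2\le x^2+(\frac23+\frac1{36})(q-1)y^2$. With (7), these prove (i) and (ii).

For (iii) we may assume $y\le\tau x$. Then $x\le\|a\|+y$ gives $x\le2\|a\|$, and so $g\le\frac{13}6\|a\|$. By (i), $\psi\le\varepsilon g^q\le\frac{169}{324}(q-1)\tau^2\|a\|^q$. ∎

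### Proof of Lemma III.1

The function $M$ is a maximum of seminorms. The identity permutation gives its lower bound, and Lemma B.1(i) gives its upper bound.

The weights $w_i-\Delta(p-i)$ are nonincreasing and end in $w_p$, so $G^\sharp$ is a sum of seminorms. Moreover,
$$\sum_i(p-i)\|\beta_{[i]}\|=\sum_{j<k}\max\{\|\beta_j\|,\|\beta_k\|\},$$
and $(\|a+b\|+\|a-b\|)/2$ lies between $1$ and $\sqrt2$ times $\max\{\|a\|,\|b\|\}$. Thus $G\le G^\sharp\le\sqrt2G$. On a matrix with one nonzero row, $G^\sharp$ is $w_1$ times the length of that row, so $G^\sharp\le w_1\|\cdot\|_{1,2}$. Finally, Chebyshev's sum inequality gives $\bar w\|B\|_{1,2}\le G(B)$, and $\sqrt2+1.02<2.5$. ∎

For a set $C$ of size $m$, let $B_C$ be the corresponding submatrix and $\bar\beta$ its mean row. Put $D=m^{-2}\sum_{j,k\in C}\|\beta_j-\beta_k\|$. We apply $M$ to submatrices with the same $q$ and $\gamma$.

**Lemma B.2.** *For all $B$ and $C$:*

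*(i) $M(B)^q\ge M(B_C)^q+M(B_{C^c})^q$, with equality if $C$ is isolated.*

*(ii) $M(B_C)^q\ge m(\|\bar\beta\|+\gamma D/2)^q$.*

*(iii) If any two rows are equal or separated, then $M(B)=\|B\|_{q,2}$.*

*Proof.* By Birkhoff's theorem and the symmetry of $\psi$,
$$M(B)^q=\|B\|_{q,2}^q+\Psi(B),\qquad\Psi(B)=\max_P\sum_{j,k}P_{jk}\psi(\beta_j,\beta_k),\tag{8}$$
where $P$ ranges over symmetric doubly stochastic matrices. We may *delete* an off-diagonal pair of entries by moving its mass to the diagonal. This preserves feasibility, and diagonal entries contribute nothing to $\Psi$.

Block-diagonal matrices give the inequality in (i). If $C$ is isolated, deleting the entries between $C$ and $C^c$ does not lower the sum, by Lemma B.1(ii). This gives equality. The same lemma gives $\Psi=0$ in (iii). For (ii), take all entries equal to $1/m$ and apply Jensen's inequality and the triangle inequality:
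$$M(B_C)^q\ge m\Big(m^{-2}\sum_{j,k\in C}g(\beta_j,\beta_k)\Big)^q\ge m(\|\bar\beta\|+\gamma D/2)^q.\qquad∎$$

### Proof of Theorem III.3

Suppose $D>0$. Let $A$ replace the rows in $C$ by their mean, and put $B_t=B+t(AB-B)$ for $0\le t\le1$. We have
$$\langle Z,B-AB\rangle=\frac1{2m}\sum_{j,k\in C}\langle z_j-z_k,\beta_j-\beta_k\rangle\le d(C)\frac{mD}2.\tag{9}$$
Since $Z\in\partial H(B)$, it follows that
$$H(B)-H(B_t)\le t\,d(C)\frac{mD}2.\tag{10}$$

*Part (a).* Remove from $G^\sharp$ the terms $\frac\Delta2\|\beta_j-\beta_k\|$ with $j<k$ both in $C$. The remainder is convex and invariant under permutations of $C$, so averaging does not increase it. Hence
$$G^\sharp(B)-G^\sharp(B_t)\ge t\,\frac{m\Delta}2\cdot\frac{mD}2.\tag{11}$$
For the same reason $M(B_t)\le M(B)$. Comparison with (10) gives $d(C)\ge m\Delta/2$.

*Part (b).* Write $\nu=\nu_C$. We claim that
$$M(B_C)^q-m\|\bar\beta\|^q\ge q\gamma(\nu/2)^{q-1}\frac{mD}2.\tag{12}$$
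If $\|\bar\beta\|\ge\nu/2$, this follows from Lemma B.2(ii) and convexity of $u^q$. Otherwise $M(B_C)^q\ge m\nu^q$ makes the left side at least $m\nu^q/2$. The right side is at most $m\nu^q/3$, because $D\le2\nu$ and $q\gamma\le1/3$.

Isolation is an open condition, so $C$ is isolated in $B_t$ for small $t>0$. The function $t\mapsto M((B_t)_C)^q$ is convex and equals $m\|\bar\beta\|^q$ at $t=1$. Lemma B.2(i) and (12) therefore give
$$M(B)^q-M(B_t)^q\ge t\,q\gamma(\nu/2)^{q-1}\frac{mD}2.$$
Using $u^q-v^q\le qu^{q-1}(u-v)$, we get $\mu(M(B)-M(B_t))\ge t\,\delta(C)\,mD/2$. Adding (11) and comparing with (10) gives $d(C)\ge m\Delta/2+\delta(C)$.

*Part (c).* Take $C=\{j,k\}$, define $x,y$ as in (7) for these two rows, and put $\varrho=(x^2+y^2)^{1/2}$. Then $mD/2=y$ and $\nu\le\varrho\le\max\{\|\beta_j\|,\|\beta_k\|\}$. It suffices to rule out $y\ge2\tau\varrho$, so assume this inequality.

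In an optimal $P$ for $AB$, delete all off-diagonal entries in rows or columns $j,k$. Their total mass is at most 4, and the remaining off-diagonal entries involve only unchanged rows. Lemma B.1(iii) gives
$$\Psi(AB)-\Psi(B)\le\tfrac83(q-1)\tau^2x^q\le\tfrac23(q-1)y^2\varrho^{q-2}.$$
By (7) and concavity of $u^{q/2}$,
$$\|B\|_{q,2}^q-\|AB\|_{q,2}^q\ge q(q-1)y^2\varrho^{q-2}.$$
Thus (8) yields
$$M(B)^q-M(AB)^q\ge\tfrac q3(q-1)y^2\varrho^{q-2}\ge2q\gamma\varrho^{q-1}y.$$
As in (b), inequality (10) with $t=1$ now gives $d_{jk}\ge2\mu\gamma(\varrho/M(B))^{q-1}\ge\delta(C)$, a contradiction.

*The bound (4).* For a significant set, $\nu/(2M(B))\ge1/(2.04p^2)\ge p^{-3}$. Since $q-1=1/\ln p$, we get $\delta(C)\ge\tau\bar w/(3e^3\ln p)$, and $3e^3<61$. ∎

### Proof of Theorem III.4

Let $e=\mathbf 1/\sqrt r$ and $B=be^T$. The orthogonal matrix $2ee^T-I$ fixes $B$. Averaging a subgradient with its image under this matrix gives a subgradient of the form $\zeta e^T$. The bound on $R$ gives $|\zeta_i|\le\Lambda$. Swapping two rows gives $(\zeta_j-\zeta_k)(b_j-b_k)\ge0$.

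For (a), take distinct $b_i$. Some adjacent pair has $|\zeta_j-\zeta_k|\le2\Lambda/(p-1)$.

For (b), let $J=\min\{\lfloor p/2\rfloor,\lceil\ln p/(3\tau)\rceil\}$. Let $b$ consist of the pairs $e^{-3\tau l}(1,1+\epsilon)$ for $0\le l<J$, followed by zeros. We have $\tanh(3\tau/2)>\tau$ and $e^{-3\tau(J-1)}>1/p$. For small $\epsilon>0$, every pair is therefore isolated and significant. By monotonicity, the gaps of $\zeta$ within the pairs sum to at most $2\Lambda$. One of them is at most $2\Lambda/J\le6\Lambda\max\{1/p,\tau/\ln p\}$.

Lemma A.1 completes both parts. ∎

## Appendix C: Recovery with Correlated Gaussian Data

We use two standard bounds [16]. For a fixed matrix $T$ and a standard Gaussian vector $\xi$,
$$\Pr\{\|T^T\xi\|>\|T\|_F+t\|T\|_{\rm op}\}\le e^{-t^2/2}.\tag{13}$$
For a standard Gaussian $n\times s$ matrix, each of the bounds $\sigma_{\max}\le\sqrt n+\sqrt s+t$ and $\sigma_{\min}\ge\sqrt n-\sqrt s-t$ fails with probability at most $e^{-t^2/2}$.

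### Proof of Theorem IV.1

We follow the primal–dual witness method [17]. We apply the Gaussian bounds fewer than $p^3$ times with $t=\sqrt{8\ln p}$, so the total failure probability is at most $1/p$. Choose $c_0$ large, and then $c_1$ large. Note that $K\ge1$.

*The restricted solution.* Let $\mathcal V$ be the space of matrices supported on $S$ and constant on clusters, and let $A$ now denote the orthogonal projection onto $\mathcal V$. Let $\bar X$ be the $n\times s$ matrix of cluster means, and $\Pi$ the projection onto its column space. The entries of $\bar X$ are independent centered Gaussians with a common variance in $[\rho,1]$. Thus
$$\sigma:=\sigma_{\min}(\bar X)\ge\sqrt{\rho n}/2,\qquad\|\bar X^TE\|_F\le3\eta\sqrt s.$$
If $B\in\mathcal V$ has cluster rows $U\in\mathbb R^{s\times r}$, then $XB=m\bar XU$. So (5) restricted to $\mathcal V$ has a unique solution $\widetilde B$.

If $E\ne0$, set $\Theta=2(Y-X\widetilde B)/\lambda$. Then $Z=X^T\Theta$ acts on $\mathcal V$ as a subgradient of $H|_{\mathcal V}$ at $\widetilde B$. If $E=0$, then $\widetilde B=B^*$. In that case fix such a subgradient and choose the unique $\Theta=\Pi\Theta$ representing it. In both cases $\Theta$ depends on $X$ only through $\bar X$.

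For $B\in\mathcal V$, Lemma III.1 and Hölder's inequality give
$$m\langle\bar X^T\Theta,U\rangle\le H(B)\le\Lambda_0\sqrt N\|B\|_F=\Lambda_0m\sqrt s\,\|U\|_F.$$
Hence $\|\Pi\Theta\|_F\le\Lambda_0\sqrt s/\sigma$. Since $X(\widetilde B-B^*)=\Pi E-\lambda\Pi\Theta/2$,
$$\|X(\widetilde B-B^*)\|_F\le(3+c_0)K\eta\sqrt s/\sigma.$$
This is the stated error bound. Dividing by $m\sigma$ and using the signal-strength assumption gives $\|\widetilde b_\alpha-b_\alpha\|\le\tau\|b_\alpha\|/2$. The rows $\widetilde b_\alpha$ are therefore nonzero and pairwise separated, and the ratios of their lengths are less than $2\kappa$.

*The dual bounds.* We have $(I-\Pi)\Theta=2(I-\Pi)E/\lambda$, read as zero when $E=0$. Consequently,
$$\|\Theta\|_F+\sqrt{8\ln p}\,\|\Theta\|_{\rm op}\le\frac{6\Lambda_0}{c_0K}+\frac{8\Lambda_0}{\sqrt{c_1}K}\le\frac{\Lambda_0}{4K}.$$
Inactive columns are independent of $\bar X$. So are differences within a cluster, which have law $\mathcal N(0,2(1-\rho)I_n)$. Put $\delta_0=\gamma\mu_0\kappa^{1-q}/2$. Applying (13) conditionally on $\bar X$ gives
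$$\|z_j\|<w_p\quad(j\notin S),\qquad d(C_\alpha)<\delta_0\quad(1\le\alpha\le s).\tag{14}$$

*Global optimality.* Let $B$ be near $\widetilde B$, with cluster means $\bar\beta_\alpha$ and mean distances $D_\alpha$. Lemma B.2 gives
$$M(AB)^q=\sum_\alpha m\|\bar\beta_\alpha\|^q,\qquad M(B)^q\ge\sum_\alpha m(\|\bar\beta_\alpha\|+\gamma D_\alpha/2)^q.$$
Also $M(AB)\le2\kappa N^{1/q}\|\bar\beta_\alpha\|$ for each $\alpha$. The gradient inequality for the $\ell_q$ norm now yields
$$\mu M(B)\ge\mu M(AB)+\delta_0\sum_\alpha\frac{mD_\alpha}2.$$
The function $G^\sharp-w_p\|\cdot\|_{1,2}$ is convex and invariant under permutations and sign changes of rows. Since $A$ is an average of such maps,
$$G^\sharp(B)\ge G^\sharp(AB)+w_p\|B_{S^c}\|_{1,2}.$$
Combining these two inequalities with (9) and (14), we obtain
$$H(B)-\langle Z,B\rangle\ge H(AB)-\langle Z,AB\rangle\ge H(\widetilde B)-\langle Z,\widetilde B\rangle.$$
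The first inequality is strict unless $B\in\mathcal V$.

If $E\ne0$, the gradient of the loss at $\widetilde B$ is $-\lambda Z$. If $E=0$, then $\langle Z,B\rangle$ is constant on the feasible set. In both cases $\widetilde B$ is a strict local minimizer of (5). By convexity it is the unique global minimizer. ∎

### Proof of Theorem IV.2

*Part (a).* If $B^*$ is optimal for such a norm, there is a multiplier $\Theta$ with $Z=X^T\Theta\in\partial R(B^*)$. Rotating one row leaves $R$ unchanged, so $z_j\in\mathbb Rb_\alpha$ for $j\in C_\alpha$. Let $V=\operatorname{span}\{z_j:j\in S\}$. It is nonzero because $\langle Z,B^*\rangle=R(B^*)>0$. It is spanned by some of the $b_\alpha$, so there are finitely many possibilities. Fix one, of dimension $k$.

Identify $V$ isometrically with $\mathbb R^k$. Restricting $\Theta$ to $V$ gives an $n\times k$ matrix $\Theta'$ of rank $k$ with
$$\Theta'^Tx_j\in V\cap\mathbb Rb_\alpha\qquad(j\in C_\alpha).$$
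If $k=1$, at least $N/2>n$ active columns are orthogonal to a nonzero vector. This has probability zero, since the active columns have a joint density.

If $k\ge2$, each active column lies in a subspace of codimension at least $k-1$ that depends smoothly on $\Theta'$. The admissible pairs of $\Theta'$ and active columns form a manifold of dimension at most $nk+nN-N(k-1)$. This is less than $nN$ because $n<N/2$. Its projection onto the active columns is therefore null.

*Part (b).* Put $\omega^2=(1-\rho)\rho^{-1}\ln m$ and $T=\omega^2sJ^2$. The hypothesis is $n\le T/100$, which implies $n\le\sqrt m$ for large $m$.

Let $u=\frac12\sqrt{\ln m}$. We first show that, with probability tending to one,
$$\max_{j\in C_\alpha}\langle\theta,\xi_j\rangle\ge u\quad\text{for every }\alpha\text{ and every unit vector }\theta.\tag{15}$$
By Markov's inequality, all $\|\xi_j\|\le m$ except with probability $sn/m\to0$. It then suffices to obtain the bound $u+1$ on a $1/m$-net of the sphere with at most $(3m)^n$ points. For large $m$, a standard normal exceeds $u+1$ with probability at least $m^{-1/4}$. The failure probability on the net is thus at most $s(3m)^n\exp(-m^{3/4})\to0$.

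Suppose that $B^*$ is the unique solution for a permutation-invariant convex $R$. Let $B'$ be a convex combination of row permutations of $B^*$ that differ from $B^*$. Then $R(B')\le R(B^*)$. Also $B'\ne B^*$, since all these permutations lie on one Euclidean sphere. Uniqueness implies $XB'\ne XB^*$.

By strict separation from a polytope, some $\Theta$ satisfies $\langle X^T\Theta,B^*-B'\rangle>0$ for all such $B'$. Let $\theta=\Theta e_1$. Taking $B'$ to be a transposition gives
$$\langle\theta,x_k-x_j\rangle>0\qquad\text{if }j\in C_\alpha,\ k\in C_{\alpha'},\ b_{\alpha'}=b_\alpha+e_1.$$
In particular $\theta\ne0$, and we normalize it. Applying (15) to $\theta$ on $C_\alpha$ and to $-\theta$ on $C_{\alpha'}$ gives $\langle\theta,f_{\alpha'}-f_\alpha\rangle\ge\omega$.

On each of the $s/J$ grid lines in direction $e_1$, the numbers $\langle\theta,f_\alpha\rangle$ thus have increments at least $\omega$. Their squares sum to at least $\omega^2J(J^2-1)/12\ge\omega^2J^3/16$. For $F=[f_1,\dots,f_s]$ we conclude that $\sigma_{\max}(F)\ge\sqrt T/4$.

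On the other hand, $s=o(T)$. With probability at least $1-e^{-T/200}$, for large $m$,
$$\sigma_{\max}(F)\le\sqrt n+\sqrt s+\sqrt T/10<\sqrt T/4.$$
This is a contradiction, and none of the events used depends on $R$. ∎

## References

[1] U. Oswal, C. Cox, M. A. Lambon Ralph, T. Rogers, and R. Nowak, "Brain networks and representational similarity analysis via sparse multitask regression." See also "Representational similarity learning with application to brain networks," *Proc. ICML*, pp. 1041–1049, 2016.

[2] N. Kriegeskorte, M. Mur, and P. Bandettini, "Representational similarity analysis – connecting the branches of systems neuroscience," *Front. Syst. Neurosci.*, vol. 2, 2008.

[3] H. Bondell and B. Reich, "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, vol. 64, 2008.

[4] M. Figueiredo and R. Nowak, "Ordered weighted ℓ₁ regularized regression with strongly correlated covariates: Theoretical aspects," *Proc. AISTATS*, pp. 930–938, 2016.

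[5] D. Brzyski, A. Gossmann, W. Su, and M. Bogdan, "Group SLOPE – adaptive selection of groups of predictors," arXiv:1610.04960.

[6] P. Kremer, D. Brzyski, M. Bogdan, and S. Paterlini, "Sparse index clones via the sorted ℓ₁-norm," *Quantitative Finance*, vol. 22, 2022.

[7] M. Bogdan, X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel, and M. Wilczyński, "Pattern recovery by SLOPE," arXiv:2203.12086.

[8] Y. She, "Sparse regression with exact clustering," *Electron. J. Stat.*, vol. 4, 2010.

[9] D. Sun, K.-C. Toh, and Y. Yuan, "Convex clustering: Model, theoretical guarantee and efficient algorithm," arXiv:1810.02677.

[10] D. Andrade, K. Fukumizu, and Y. Okajima, "Convex covariate clustering for classification," arXiv:1903.01680.

[11] X. Li and Z. Li, "Multitask regression with pairwise fusion," arXiv:2609.27280.

[12] S. Ma and J. Huang, "A concave pairwise fusion approach to subgroup analysis," *J. Amer. Statist. Assoc.*, vol. 112, 2017.

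[13] Y. She, J. Shen, and C. Zhang, "Supervised multivariate learning with simultaneous feature auto-grouping and dimension reduction," arXiv:2112.09746.

[14] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. R. Stat. Soc. B*, vol. 67, 2005.

[15] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[16] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[17] G. Obozinski, M. Wainwright, and M. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Stat.*, vol. 39, 2011.
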